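# Generative Flow Networks: an Exponential Separation from Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are motivated by the expectation that a learned sampler can generalize to modes that Markov chain Monte Carlo (MCMC) cannot reach. Existing comparisons either concern particular chains or leave out the cost of training. In this paper, we prove an exponential separation that includes this cost and holds against every Markov chain with a given amount of memory. For any polynomial memory budget $S$, we construct rewards with $2^{\Omega(n)}$ modes on objects of $O(n)$ bits. A GFlowNet trained from zero, by on-policy stochastic gradient descent on the trajectory balance loss, reaches exponentially small error after $S\cdot\mathrm{poly}(n)$ reward evaluations. Every sampler with $S$ bits of memory needs $2^{\Omega(n)}$ evaluations from every initial state, whatever its proposals, auxiliary variables or tempering scheme. The memory threshold is sharp up to a constant factor. The training guarantee follows from a general percolation criterion, and both results extend to continuous variables with gradient access.

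## 1 Introduction

Many inference problems ask for samples from a distribution $\pi(x)=R(x)/Z$ when only the reward $R$ can be evaluated. MCMC methods use a handcrafted kernel that leaves $\pi$ invariant, and they can be very slow when the mass of $\pi$ is split among distant modes. *Generative Flow Networks* (GFlowNets; Bengio et al., 2021, 2023) learn their kernel instead. The hope is that the modes share some structure, so that a model fitted to the modes already found will propose the others.

Deleu and Bengio (2023) placed both methods in one framework. A GFlowNet is a recurrent Markov chain which, once balanced, returns an independent sample at each regeneration, whereas MCMC has to wait for convergence. Their comparison begins after training, and so leaves open whether a GFlowNet saves any work or only moves it. Recent analyses of training do not settle this. Brunswic (2026) expresses rates of training through the mixing of a frozen backward chain, and concludes that the cost of mixing reappears there. Hu et al. (2026) relate the loss to sampling accuracy when the training distribution covers the relevant trajectories, but on a multi-modal target such coverage is the main difficulty. Learning provably helps when samples from the target are supplied (Koehler et al., 2025), which is not the situation of a GFlowNet.

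In this work, we prove that training can save an exponential amount of work. Training is itself a Markov chain over parameters, so no separation can hold against Markov chains of unrestricted size. We therefore bound the number of bits that the chain carries, and restrict nothing else. We first show that ordinary on-policy training converges on additive rewards clipped from below, under a combinatorial condition and with no assumption of mixing or initial coverage of the modes (Theorem 2.2). We then construct rewards satisfying this condition on which every chain of bounded size fails (Theorem 3.3). To our knowledge, this is the first separation between a gradient-trained sampler and arbitrary MCMC kernels that accounts for training.

## 2 Discrete Generative Flow Networks with Clipped Rewards

In this section, we describe a class of compositional rewards, recall how a GFlowNet is trained, and give a condition under which training succeeds. We write $[n]=\{1,\dots,n\}$, and use $\mathrm{KL}$ and $\mathrm{TV}$ for the Kullback–Leibler divergence and the total variation distance.

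### 2.1 Trajectory balance over a library of fragments

A *library* over $m$ *fragments* is a finite set $\mathcal V$ of *scaffolds*. Each scaffold $v$ has $n$ slots, and slot $j$ holds a fragment $v(j)\in[m]$. A fragment may fill several slots. An object $x=(v,y)$ consists of a scaffold and a configuration $y_j\in\mathcal Y=\{-1,1\}$ for each slot, so the sample space is $\mathcal X=\mathcal V\times\mathcal Y^n$.

**Rewards.** Each fragment $i$ has an unknown preferred configuration $z_i\in\{-1,1\}$. The log-reward is additive over slots and is clipped from below, except on a set $\mathcal V_1\subseteq\mathcal V$ of *seed* scaffolds:

$$
H(x)=\sum_{j=1}^n y_jz_{v(j)},\qquad
\log R_z(x)=\begin{cases}\beta H(x)&\text{if }v\in\mathcal V_1,\\ \beta\max\{H(x),n/2\}&\text{otherwise.}\end{cases}\tag{1}
$$

The target is $\pi_z\propto R_z$. Every scaffold carries one mode, at $y_j=z_{v(j)}$. Outside the seeds, this mode is surrounded by a flat *floor* containing all but an exponentially small fraction of the configurations. All samplers know the library and $\beta$, and they access $z$ by evaluating $R_z$.

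**Policy.** From its initial state $s_0$, the GFlowNet draws a uniform scaffold, fills the slots in order, and returns to $s_0$. It has one parameter $\theta_i$ per fragment. With $A(\theta)=\log\cosh\theta$, its terminating state probability is

$$
P_\theta^\top(v,y)=\frac1{|\mathcal V|}\prod_{j=1}^n\frac12\exp\big(\theta_{v(j)}y_j-A(\theta_{v(j)})\big).\tag{2}
$$

**Training.** Each object has a single trajectory, so the trajectory balance loss (Malkin et al., 2022) is $\delta(x)^2/2$, where $\delta(x)=\zeta+\log P_\theta^\top(x)-\log R_z(x)$ and $\zeta$ is a learned estimate of $\log Z$. We start from $(\zeta,\theta)=0$ and repeat

$$
x\sim P_\theta^\top,\qquad(\zeta,\theta)\leftarrow(\zeta,\theta)-\eta\,\delta(x)\,\nabla_{\zeta,\theta}\,\delta(x).\tag{3}
$$

Each step evaluates the reward once. There is no exploration policy, replay buffer or annealing.

### 2.2 Convergence of training by percolation

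At initialization, the probability of leaving the floor on a scaffold that is not a seed is exponentially small. However, a parameter learned on one scaffold is reused on every other scaffold that contains its fragment. The next definition describes how far this can spread. An *occurrence* of $i$ is a pair $(v,j)$ with $v(j)=i$, and $d_i$ denotes the number of occurrences of $i$ divided by $|\mathcal V|$.

**Definition 2.1** (Percolation). Let $\rho\in(0,1]$. Starting from the seeds $\mathcal V_1$, define for $q\ge1$:

1. $\mathcal I_q$, the set of fragments with at least a fraction $\rho$ of their occurrences in $\mathcal V_q$;
2. $\mathcal V_{q+1}$, the union of $\mathcal V_q$ and the scaffolds with at least $3n/4$ slots holding fragments of $\mathcal I_q$.

The library *$\rho$-percolates in $r$ rounds* if $\mathcal V_r=\mathcal V$.

> **Theorem 2.2.** *Fix $\rho\in(0,1]$ and $\beta>0$ with $A'(\rho\beta)>3/4$ and $A(\beta)\ge\beta/2+1$, and let $n$ be large enough. Consider a library with $|\mathcal V|\le2^n$ that $\rho$-percolates in $r$ rounds. Let $d\in(0,1]$ be a lower bound on all $d_i$, and assume $r,1/d\le2^{n/1000}$. Then for every $z$, after $(r+1)\lceil n^9/d\rceil$ steps of (3) with $\eta=n^{-7}$,*
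> $$\mathrm{KL}(P_\theta^\top\,\|\,\pi_z)\le2^{-n/2000}$$
> *with probability at least $1-2^{-n/2000}$.*

For example, $\rho=1/5$ and $\beta=5$ are admissible. The proof, given in Appendix C.1, shows that the parameters follow the rounds of Definition 2.1 and then contract to $\beta z$. This propagation resembles the decoding wave of spatially coupled codes (Kudekar et al., 2011).

## 3 Markov Chains with Bounded Memory

### 3.1 Existing lower bounds

Lower bounds for multi-modal sampling are mostly of two kinds. Some apply to a particular method, such as simulated or parallel tempering (Bhatnagar and Randall, 2004; Woodard et al., 2009), and leave room for a better proposal. Others apply to every algorithm that queries the reward (Ge et al., 2018), and so apply to GFlowNets too.

Memory has been used to distinguish between algorithms in learning (Raz, 2016) and in optimization (Marsden et al., 2022; Blanchard, 2024). We borrow the union bound over memory states from Borodin and Cook (1982). Forcing recomputation through a stack of expanding layers is an idea from pebbling (Lengauer and Tarjan, 1982) and memory-hard hashing (Dziembowski et al., 2011; Boneh et al., 2016), and Blanchard (2024) uses a related recursion. Hashing relies on a random oracle, which offers no signal to gradient descent. Here the same effect has to come from the reward (1), on which gradient descent succeeds.

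### 3.2 Samplers with bounded memory

**Definition 3.1** (Sampler with bounded memory). A *sampler with $S$ bits and $T$ queries* has a random tape $\omega$, independent of $z$, and a memory $M_t\in\{0,1\}^S$. For $t=1,\dots,T$, it computes

$$
x_t=\phi_t(M_{t-1},\omega),\qquad M_t=\psi_t\big(M_{t-1},\omega,R_z(x_t)\big),
$$

and it outputs $\phi_{T+1}(M_T,\omega)$. The measurable maps $\phi_t,\psi_t$ are arbitrary. They may depend on the library, but not on $z$.

Computation, the clock and the whole random tape are free. Since $R_z(x)$ has at most $n+1$ possible values for a given $x$, the definition includes every Markov chain on at most $2^{S/2}$ states whose transitions each use at most $S/(2\lceil\log_2(n+1)\rceil)$ reward evaluations. The chain may be non-reversible, time-inhomogeneous or adaptive. Its state may contain temperatures, auxiliary variables and interacting replicas.

### 3.3 Construction of a layered library

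Let $n=4p$ be large, and fix integers $S$ and $L$ with

$$
n\le S\le2^{n/2000},\qquad1000\le L\le n/\log_2n.\tag{4}
$$

Let $k$ be the least power of two with $nk\ge256S$. Set $w=128k$ and $W=3pw$, so that $W=\Theta(S)$. Let $U$ be the least multiple of $W$ that is at least $2^{n/512}$.

The fragments form *layers* $0,\dots,L$. Each layer has $W$ fragments, arranged in $3p$ columns of size $w$. The scaffolds are the pairs $(\ell,u)\in[L]\times[U]$, and we call $\ell$ the *level*. Given maps $h_1,\dots,h_{3p}:[U]\to[w]$, the slots of $(\ell,u)$ are filled as follows.

- Each *input* slot $j\le3p$ holds fragment $h_j(u)$ of column $j$ in layer $\ell-1$.
- The $p$ remaining slots all hold one *output* fragment, number $u\bmod W$ of layer $\ell$.

The seeds are the scaffolds of level 1. We need the maps $h_j$ to be balanced and expanding.

**Proposition 3.2.** *For large $n$, there are maps $h_j$, computable in time $\mathrm{poly}(n,S)$, such that:*

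1. *every value of every $h_j$ has between $\frac{2U}{3w}$ and $\frac{4U}{3w}$ preimages;*
2. *any $k$ distinct scaffolds of one level have at least $3pk-pk/4$ distinct input fragments.*

We show in Appendix B that random polynomial hash functions have these properties.

### 3.4 The separation

We can now state the main result.

> **Theorem 3.3.** *Let $n$ be a large enough multiple of 4, let $S$ and $L$ satisfy (4), and take $\beta=5$. The layered library has $m=O(LS)$ fragments and at least $2^{n/512}$ scaffolds, and the following hold.*
>
> 1. *For every $z$, the training procedure (3) with $\eta=n^{-7}$ reaches $\mathrm{KL}(P_\theta^\top\|\pi_z)\le2^{-n/2000}$ after $O(n^{10}S)$ reward evaluations, with probability at least $1-2^{-n/2000}$.*
> 2. *Fix any sampler with $S$ bits and at most $n^{L/200}$ queries. For all but a fraction $2^{-n}$ of the vectors $z$, and for every initial memory $M_0$, the law of its output is at total variation distance at least $0.99$ from $\pi_z$.*
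>
> *In particular, for $L=\lfloor n/\log_2n\rfloor$, a sampler with $S$ bits needs $2^{\Omega(n)}$ queries.*

The proof is in Appendix C.2. Its main step shows that in any time interval in which a sampler finds $k$ modes of one level, it must also find $\Omega(nk)$ modes of the level below. The sampler cannot retain enough of what it has already learned, so its cost is multiplied by $\Omega(n)$ at each level. The GFlowNet pays for each level once.

Since $M_0$ is chosen after $z$, the lower bound allows a start at any mode, and arbitrary tuning in advance that fits in $S$ bits. It therefore also applies to trained samplers whose parameters and working memory fit in $S$ bits. Letting $L$ grow slowly shows that a memory smaller than $m$ by any unbounded factor can already force a superpolynomial cost.

### 3.5 Extension to general state spaces

GFlowNets are also defined on continuous and hybrid spaces (Lahlou et al., 2023). Take $\mathcal Y=[-1,1]$ with the Lebesgue measure and $A(\theta)=\log(\sinh\theta/\theta)$, and read (1) and (2) as densities. In Definition 3.1, let each query also return the derivatives of $R_z$ in $y$, wherever they exist.

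> **Theorem 3.4.** *In this setting, Theorem 2.2 holds as stated, and Theorem 3.3 holds with $\beta=20$.*

The lower bound then covers Langevin and Hamiltonian updates stored in finite precision. The proofs in the appendix treat both choices of $\mathcal Y$ together.

## 4 Comparison with Markov chain Monte Carlo methods

Deleu and Bengio (2023) point out that a GFlowNet differs from typical MCMC methods both in its augmented state space and in its learned kernel. Theorem 3.3 separates these two features. Our GFlowNet has only $2^{O(n)}$ states, while chains on far larger spaces fail. Its advantage comes from the parameters, which survive each regeneration at $s_0$. Training visits an exponentially small fraction of the scaffolds, so almost every later sample comes from a mode that was never seen.

Memory alone is not enough either. Call a sampler *sign-symmetric* if, for every reward $R$ and every $\xi\in\{-1,1\}^n$, running it on $(v,y)\mapsto R(v,\xi y)$ has the same law as running it on $R$ and multiplying its queries and output by $\xi$, coordinatewise. This holds for parallel tempering and sequential Monte Carlo with uniform initialization and the usual coordinate-flip proposals, for any number of particles. The GFlowNet is not sign-symmetric, because it shares parameters between slots.

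**Proposition 4.1.** *In the setting of Theorem 3.3 or 3.4, consider a sampler with unlimited memory, no initial information about $z$, and at most $2^{n/200}$ queries. Suppose that it is sign-symmetric, or that it submits its queries in at most $L/200$ batches. Then for all but a fraction $2^{-n/40}$ of the vectors $z$, the law of its output is at total variation distance at least $0.99$ from $\pi_z$.*

The proof is in Appendix C.3, and the first case is in the spirit of unbiased black-box complexity (Lehre and Witt, 2012). The second case shows that training on data from a fixed exploration policy fails, so feedback from the model to its own data is essential. Table 1 collects these bounds.

**Table 1:** Cost of sampling from the discrete layered library with $L=\lfloor n/\log_2n\rfloor$. A cold start has no information about $z$.

| Sampler | Memory | Start | Reward evaluations |
|---|---|---|---|
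| Arbitrary | $S$ bits | any state | $2^{\Omega(n)}$ |
| Sign-symmetric, or few batches | unlimited | cold | $2^{\Omega(n)}$ |
| Arbitrary | unlimited | cold | $\Omega(S/\log n)$ |
| On-policy GFlowNet | $O(LS)$ parameters | cold | $O(n^{10}S)$, none after training |

The third row follows from Theorem 3.3, since a sampler with fewer queries can store all its answers in $S$ bits. The cost of training is therefore optimal up to a polynomial in $n$.

The lower bound is also tight in the discrete case. A sign of layer 0 can be found with two queries to a seed. Once the input signs of a scaffold are known, one query reveals its output sign. Keeping two layers at a time thus gives an exact sampler with $O(S)$ bits and $O(m)$ queries, so the memory threshold is sharp up to a constant. Recomputing signs recursively instead uses $O(nL)$ bits and $n^{O(L)}$ queries, so the exponent has the right order once $S$ exceeds a constant multiple of $nL$.

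These results have limits. They are asymptotic, with constants that we have not optimized, and they concern black-box access to the reward. The library is designed for the separation, and its scaffolds have nearly equal mass, so the first action of the policy needs no training. We do not claim that GFlowNets outperform MCMC on every multi-modal target, or that they outperform adaptive methods that store a model of comparable size.

## References

E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow Network based Generative Models for Non-Iterative Diverse Candidate Generation. *NeurIPS*, 2021.

Y. Bengio, S. Lahlou, T. Deleu, E. J. Hu, M. Tiwari, and E. Bengio. GFlowNet Foundations. *JMLR*, 2023.

N. Bhatnagar and D. Randall. Torpid mixing of simulated tempering on the Potts model. *SODA*, 2004.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

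D. Boneh, H. Corrigan-Gibbs, and S. Schechter. Balloon hashing: a memory-hard function providing provable protection against sequential attacks. *ASIACRYPT*, 2016.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

L. Brunswic. Universality and Convergence of Generative Flows. arXiv:2610.05490, 2026.

T. Deleu and Y. Bengio. Generative Flow Networks: a Markov Chain Perspective. arXiv:2307.01422, 2023.

S. Dziembowski, T. Kazana, and D. Wichs. One-time computable self-erasing functions. *TCC*, 2011.

R. Ge, H. Lee, and A. Risteski. Simulated Tempering Langevin Monte Carlo II: An Improved Proof using Soft Markov Chain Decomposition. *arXiv preprint*, 2018.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

R. Hu, Y. Chen, Z. Li, and L. Huang. Towards Understanding the Training of GFlowNets: A Theoretical Perspective. arXiv:2610.13711, 2026.

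F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 2011.

S. Lahlou et al. A Theory of Continuous Generative Flow Networks. *ICML*, 2023.

P. K. Lehre and C. Witt. Black-box search by unbiased variation. *Algorithmica*, 2012.

T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 1982.

N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.

N. Malkin et al. GFlowNets and variational inference. *ICLR*, 2023.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

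R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

D. Woodard, S. Schmidler, and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 2009.

# Appendix

## A Concentration and mass of the floor

In this section, we recall a standard inequality and bound the effect of clipping. For both choices of $\mathcal Y$, $A$ is the logarithmic moment generating function of the uniform law on $\mathcal Y$. A slot with parameter $\theta$ has mean $A'(\theta)$ and variance $A''(\theta)\in(0,1]$, and $A'(0)=0$.

**Theorem A.1** (Azuma–Hoeffding). *If $X$ is a sum of at most $N$ martingale differences, each conditionally supported in an interval of length 2, then $\mathbb P(X\ge a)\le\exp(-a^2/(2N))$ for all $a>0$.*

**Lemma A.2.** *Assume $A(\beta)\ge\beta/2+1$, and let $Z_0=|\mathcal V|2^ne^{nA(\beta)}$. Then $Z_0\le Z\le(1+e^{-n})Z_0$. Under $\pi_z$, each scaffold has probability at most $(1+e^{-n})/|\mathcal V|$, and the floor $\{v\notin\mathcal V_1,\ H\le n/2\}$ has probability at most $e^{-n}$.*

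*Proof.* We have $e^{\beta H}\le R_z\le e^{\beta H}+e^{\beta n/2}$. On a fixed scaffold, the two terms have total masses $2^ne^{nA(\beta)}$ and $2^ne^{\beta n/2}$. The second is at most $e^{-n}$ times the first, which gives all three claims. ∎

## B Existence of the layered library

*Proof of Proposition 3.2.* Embed $[U]$ in the smallest binary field with at least $U$ elements. Let $h_j(u)$ be given by the first $\log_2w$ bits of the value at $u$ of a uniformly random polynomial of degree less than $k$, chosen independently for each $j$. The values at any $k$ distinct points are independent and uniform.

By pairwise independence and Chebyshev's inequality, a given value of a given $h_j$ violates property 1 with probability at most $9w/U$. The total failure probability is at most $9wW/U=O(S^2)\,2^{-n/512}=o(1)$.

For property 2, fix $k$ indices and reveal their $3pk$ hash values in turn. Each repeats an earlier value of its column with conditional probability at most $k/w$. The probability of at least $pk/4$ repeats is therefore at most

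$$
\binom{3pk}{pk/4}\Big(\frac kw\Big)^{pk/4}\le\Big(\frac{12e}{128}\Big)^{pk/4}\le2^{-nk/16}.
$$

There are at most $U^k\le2^{k(n/512+1)}$ sets of indices, so property 2 also fails with probability $o(1)$. ∎

## C Proofs

### C.1 Convergence of training

Replacing $\theta_i$ by $z_i\theta_i$ and $y_j$ by $z_{v(j)}y_j$ preserves the dynamics (3), so we assume that all $z_i=1$. Constants $C$ depend only on $\beta$ and $\rho$, and $n$ is large in terms of them. Set

$$
\gamma=n^{-2/3},\quad\varepsilon=e^{-n/600},\quad\sigma^2=\min_{[-1,\beta+1]}A'',\quad T_0=\lceil n^9/d\rceil,\quad T=(r+1)T_0.
$$

Let $\bar\theta$ solve $A'(\bar\theta)=3/4$, so that $\bar\theta<\rho\beta$. Since $\sum_id_i=n$, we have $m\le n/d$.

Call a scaffold *open* if it is a seed, or if at least $3n/4$ of its slots have parameter at least $\bar\theta$ and all have parameter at least $-2\gamma$. In the second case $\mathbb E[H\mid v]\ge9n/16-\gamma n/2$, and Theorem A.1 gives

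$$
\mathbb P(H<n/2+2\mid v)\le e^{-n/512+o(n)}\le\varepsilon.\tag{C.1}
$$

We first compute the expected update. It is a gradient step on the KL divergence, as shown in general by Malkin et al. (2023).

**Lemma C.1.** *Given the current parameters, the increment of $\theta_i$ satisfies*

$$
\mathbb E[\Delta\theta_i]=\eta\,d_i\,A''(\theta_i)\,(G_i-\theta_i)
$$

*for some $G_i\in[0,\beta]$. If at least a fraction $f$ of the occurrences of $i$ are in open scaffolds, then $G_i\ge f\beta(1-\varepsilon)$.*

*Proof.* We have $\partial\delta/\partial\theta_i=\sum_{j:v(j)=i}(y_j-A'(\theta_i))$. The slots are independent given $v$, so for an occurrence $(v,j)$ of $i$,

$$
\mathbb E\big[\delta\,(y_j-A'(\theta_i))\mid v\big]=A''(\theta_i)(\theta_i-g_{v,j}),\qquad g_{v,j}=\frac{\mathrm{Cov}(\log R_z,\,y_j\mid v)}{A''(\theta_i)}.
$$

Given the other slots, $\log R_z$ is a non-decreasing $\beta$-Lipschitz function $\varphi$ of $y_j$. For an independent copy $y_j'$,

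$$
\mathrm{Cov}(\varphi(y_j),y_j)=\tfrac12\,\mathbb E\big[(\varphi(y_j)-\varphi(y_j'))(y_j-y_j')\big]\in[0,\beta A''(\theta_i)].
$$

The upper end is attained if $v$ is a seed, or if the other slots sum to at least $n/2+1$, because $\varphi$ is then affine with slope $\beta$. Hence $g_{v,j}\in[0,\beta]$, and by (C.1), $g_{v,j}\ge\beta(1-\varepsilon)$ when $v$ is open. Take $G_i$ to be the average of $g_{v,j}$ over the occurrences of $i$. ∎

**Lemma C.2.** *Let $\tau$ be the first time $t$ at which one of the following fails:*

- *(a) $-2\gamma\le\theta_i(t)\le\beta+2\gamma$ for all $i$;*
- *(b) $\theta_i(t)\ge\rho\beta(1-\varepsilon)-2\gamma$ whenever $i\in\mathcal I_q$, $1\le q<r$ and $t\ge qT_0$;*
- *(c) $\theta_i(t)\ge\beta(1-\varepsilon)-2\gamma$ for all $i$, if $t\ge rT_0$.*

*Then $\mathbb P(\tau\le T)\le e^{-n}$.*

*Proof.* We use an exponential drift argument in the style of Hajek (1982). Before $\tau$, we have $|\log R_z-\log P_\theta^\top|\le Cn$. The update of $\zeta$ is

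$$
\zeta\leftarrow(1-\eta)\zeta+\eta(\log R_z-\log P_\theta^\top),
$$

so $|\zeta|$ and $|\delta|$ are also at most $Cn$. Consequently $|\Delta\theta_i|\le b:=C\eta n^2$. The sampled scaffold contains $i$ with probability at most $d_i$, so $\mathbb E[(\Delta\theta_i)^2]\le b^2d_i$.

Each inequality in (a)–(c) has the form $X_t\le2\gamma$, where $X_t=\theta_i(t)-\beta$ or $X_t=a-\theta_i(t)$, with $a$ equal to $0$, $\rho\beta(1-\varepsilon)$ or $\beta(1-\varepsilon)$. Give it the starting time $t_0=0$ in (a), $t_0=(q-1)T_0$ in (b), and $t_0=(r-1)T_0$ in (c).

The lower bound in (b) exceeds $\bar\theta$. Thus, for $q\le r$ and $(q-1)T_0\le t<\tau$, every scaffold of $\mathcal V_q$ is open. Lemma C.1 then gives $a\le G_i\le\beta$ for $t_0\le t<\tau$. At such times,

$$
X_t\ge\gamma\quad\Longrightarrow\quad\mathbb E[X_{t+1}-X_t\mid\text{past}]\le-\kappa d_i,\qquad\text{where }\kappa=\eta\sigma^2\gamma.
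$$

Let $\lambda=\kappa/(2b^2)$, so that $\lambda b=o(1)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, in the same situation

$$
\mathbb E\big[e^{\lambda(X_{t+1}-X_t)}\mid\text{past}\big]\le1-\lambda\kappa d_i+\lambda^2b^2d_i\le1-\lambda\kappa d/2.
$$

If instead $X_t<\gamma$, then $e^{\lambda(X_{t+1}-\gamma)}\le e^{\lambda b}\le2$. Therefore $\Phi_t=\mathbb E[e^{\lambda(X_t-\gamma)}\mathbf 1(\tau\ge t)]$ satisfies

$$
\Phi_{t+1}\le(1-\lambda\kappa d/2)\,\Phi_t+2\qquad(t\ge t_0).
$$

In case (a), $\Phi_0\le1$. In cases (b) and (c), $\Phi_{t_0}\le e^{\lambda(\beta+1)}$, and the inequality is only required from time $t_0+T_0$, where $\kappa dT_0/2\ge\sigma^2n^{4/3}/2\ge\beta+1$. In all cases, $\Phi_t\le1+2T$ at each time $t\le T$ at which the inequality is required. By Markov's inequality,

$$
\mathbb P(X_t>2\gamma,\ \tau\ge t)\le(1+2T)e^{-\lambda\gamma},\qquad\text{with }\lambda\gamma\ge n^{5/3}/C.
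$$

Both $T$ and the number of inequalities are $2^{O(n)}$, so a union bound completes the proof. ∎

*Proof of Theorem 2.2.* Let $\mathbf e$ be the vector with coordinates $e_0=\zeta-\log Z_0$ and $e_i=\theta_i-\beta$. For an object $(v,y)$, define

$$
Q_v=\sum_je_{v(j)}^2,\qquad D=\sum_je_{v(j)}\big(y_j-A'(\theta_{v(j)})\big),
$$

$$
K_v=\sum_j\Big[e_{v(j)}A'(\theta_{v(j)})-A(\theta_{v(j)})+A(\beta)\Big],\qquad\chi=\log R_z-\beta H\ge0.
$$

Taylor's formula gives $0\le K_v\le Q_v/2$, and substitution gives

$$
\delta=e_0+D+K_v-\chi,\qquad\langle\mathbf e,\nabla\delta\rangle=e_0+D.
$$

Suppose $rT_0\le t<\tau$. Then $|e_i|\le3\gamma$ for $i\ge1$, so $Q_v\le9n^{-1/3}$ and every scaffold is open. Given $v$, the variable $D$ is centered with variance in $[\sigma^2Q_v,Q_v]$, and $\chi\ne0$ has probability at most $\varepsilon$ by (C.1). Moreover $|e_0|,|D|,\chi\le Cn$. Using $e_0K_v\ge-e_0^2/2-Q_v^2/8$, we obtain

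$$
\mathbb E\big[\delta\,\langle\mathbf e,\nabla\delta\rangle\mid v\big]\ge\tfrac{\sigma^2}2(e_0^2+Q_v)-Cn^2\varepsilon,\qquad
\mathbb E[\delta^2\mid v]\le5(e_0^2+Q_v)+Cn^2\varepsilon.
$$

We also have $\|\nabla\delta\|^2\le5n^2$ and $\mathbb E_v[e_0^2+Q_v]=e_0^2+\sum_id_ie_i^2\ge d\|\mathbf e\|^2$. Expanding the square in (3) yields

$$
\mathbb E\big[\|\mathbf e(t+1)\|^2\mid\text{past}\big]\le(1-\eta\sigma^2d/2)\,\|\mathbf e(t)\|^2+\varepsilon.\tag{C.2}
$$

Iterating over the last $T_0$ steps, and using $1/d\le2^{n/1000}$,

$$
\mathbb E\big[\|\mathbf e(T)\|^2\,\mathbf 1(\tau>T)\big]\le e^{-\sigma^2n^2/2}(m+Cn^2)+\frac{2\varepsilon}{\eta\sigma^2d}\le e^{-n/1100}.
$$

By Markov's inequality and Lemma C.2, $\|\mathbf e(T)\|^2\le e^{-n/2200}$ except with probability $e^{-n/2200}+e^{-n}\le2^{-n/2000}$. On this event, Lemma A.2 and $\chi\ge0$ give

$$
\mathrm{KL}(P_\theta^\top\|\pi_z)\le\mathbb E_v[K_v]+\log\frac Z{Z_0}\le\frac n2\|\mathbf e(T)\|^2+e^{-n}\le2^{-n/2000}.\qquad∎
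$$

The proof does not rely on infinite precision of the parameters. Rounding each updated parameter to a multiple of $2^{-n}$ changes the drift in Lemma C.1 by at most $2^{-n}d_i$, and the right side of (C.2) by $o(\varepsilon)$. The same argument then applies with $\kappa$ halved.

### C.2 Samplers with bounded memory

Say that a query $(v,y)$ *hits* $v$ if $v$ is a seed, or if

$$
\sum_{j\le3p}y_jz_{v(j)}\ge p.
$$

Otherwise it *misses*. We use three facts.

- Whether a query of level $\ell$ hits depends on $z$ only through layer $\ell-1$.
- A miss has $H<2p=n/2$. It receives the *floor answer*, namely the value $e^{\beta n/2}$ with zero derivatives.
- Any answer is determined by the query and the input and output signs of its scaffold.

Let $B=\lfloor n/512\rfloor$.

**Lemma C.3.** *Fix a deterministic sampler with $2S$ bits and $T'\le2^{n/128}$ queries. For all but a fraction $2^{-2n}$ of the vectors $z$, the following holds for every initial memory and every $\ell\ge2$. In any time interval in which $k$ distinct scaffolds of level $\ell$ are hit, at least $Bk$ distinct scaffolds of level $\ell-1$ are hit.*

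*Proof.* Let $z$ be uniform. Fix $\ell$, a time $t_0$ and a memory content $M$, and consider the run that starts from $M$ just before query $t_0$. Let $E$ be the event that this run hits $k$ distinct scaffolds of level $\ell$, and has hit fewer than $Bk$ distinct scaffolds of level $\ell-1$ when this first happens. Condition on all layers except $\ell-1$. Only answers at levels $\ell-1$ and $\ell$ depend on the remaining signs.

A *certificate* consists of times $t_0\le t_1<\dots<t_k\le T'$ and a string $a\in\{-1,1\}^{Bk}$. For a fixed certificate, simulate the run up to time $t_k$, answering its queries as follows.

1. At levels other than $\ell-1$ and $\ell$, answer truthfully.
2. At level $\ell-1$, the conditioning determines whether the query hits. Give a miss the floor answer. Answer a hit on the $i$-th distinct scaffold hit at this level as if its output sign were $a_i$, and abort if $i>Bk$.
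3. At each time $t_i$, abort unless the query is on a level-$\ell$ scaffold that has not been *exposed*. Expose it by reading its $3p$ true input signs, and answer truthfully.
4. Answer any other level-$\ell$ query truthfully if its scaffold has been exposed, and with the floor answer otherwise.

The simulation reads layer $\ell-1$ only in step 3. Let $F$ be the sum of the terms $y_jz_{v(j)}$ over the input signs that are read there for the first time. The position of each such sign and its coefficient $y_j\in[-1,1]$ are determined before it is read. Hence $F$ is a sum of at most $3pk$ martingale differences, and Theorem A.1 gives

$$
\mathbb P(F\ge3pk/4)\le e^{-3pk/32}\le2^{-nk/32}.
$$

Suppose that $E$ occurs. Let $t_1,\dots,t_k$ be the times of the first hits on the $k$ scaffolds of level $\ell$. Let $a$ list the true output signs of the scaffolds hit at level $\ell-1$, padded arbitrarily. With this certificate, the simulation agrees with the real run. The input sums of the $k$ hits total at least $pk$. By Proposition 3.2, at most $pk/4$ of their terms involve a sign that was read earlier, and each term is at most 1. So $F\ge3pk/4$ for this certificate.

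It follows that $\mathbb P(E)\le(T')^k\,2^{Bk}\,2^{-nk/32}$. There are at most $LT'2^{2S}$ choices of $(\ell,t_0,M)$. Since $2S\le nk/128$ and $k\ge256$, the probability that any of the corresponding events occurs has base-2 logarithm at most

$$
\log_2n+\frac n{128}+\frac{nk}{128}+\frac{nk}{128}+\frac{nk}{512}-\frac{nk}{32}\le-\frac{nk}{128}\le-2n.
$$

Every interval of every run starts from some pair $(t_0,M)$, which proves the lemma. ∎

**Lemma C.4.** *When the conclusion of Lemma C.3 holds, any interval in which $k$ distinct scaffolds of level $\ell$ are hit contains at least $B^{\ell-1}k$ queries.*

*Proof.* This is clear for $\ell=1$. For $\ell\ge2$, the interval contains hits on $Bk$ distinct scaffolds of level $\ell-1$. Cut it after every $k$-th new such scaffold. This gives $B$ disjoint intervals, each with $k$ distinct hits at level $\ell-1$, and we conclude by induction. ∎

*Proof of Theorems 3.3 and 3.4.* The library has $(L+1)W=O(LS)$ fragments and $LU$ scaffolds, with $2^{n/512}\le LU\le2^n$.

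*Part 1.* Fragments of layer 0 occur only in seeds, at least $2U/(3w)$ times each. A fragment of layer $\ell\ge1$ has $pU/W=U/(3w)$ occurrences at level $\ell$, and at most $4U/(3w)$ others. At least a fifth of its occurrences are therefore at level $\ell$. Since every scaffold has $3n/4$ input slots, induction shows that for $\rho=1/5$ the set $\mathcal V_q$ contains all levels up to $q$. We may take $r=L$ and $d=1/(3wL)$, so that $1/d=O(SL/n)\le2^{n/1000}$.

In the discrete case, $A'(1)=\tanh1>3/4$ and $A(5)>4$. In the continuous case, $A'(4)=\coth4-1/4>3/4$ and $A(20)>16$. Theorem 2.2, proved above for both cases, applies with $O(L^2n^8S)=O(n^{10}S)$ steps.

*Part 2.* Fix a sampler with $S$ bits and $T\le n^{L/200}$ queries, and let $J=4000kL$. Form a second sampler that keeps a copy of $M_0$ and runs the first one $J$ times from $M_0$, with independent tapes, querying the output of each run. It has $2S$ bits and $T'=J(T+1)\le2^{n/128}$ queries.

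Apply Lemma C.3 for each value of the tapes. By Fubini's theorem and Markov's inequality, for all but a fraction $2^{-n}$ of the vectors $z$, its conclusion holds with probability at least $1-2^{-n}$ over the tapes. Fix such a $z$ and any $M_0$.

Call a level *deep* if $\ell>L/128$. We have $B=n^{1-o(1)}$, and $L\ge1000$ gives $L/128-1\ge1.1\,(L/200+1)$. Hence every deep level satisfies

$$
B^{\ell-1}k>8000\,kL\,n^{L/200}\ge T'.
$$

By Lemma C.4, with probability at least $1-2^{-n}$, fewer than $k$ distinct scaffolds are hit at each deep level.

Let $a_v$ be the probability that the output of one run hits $v$. The $J$ outputs are independent, and $1-(1-a)^J\ge\frac12\min\{Ja,1\}$ for $a\in[0,1]$. Bounding the expected number of distinct deep scaffolds that they hit gives

$$
\frac12\sum_{v\text{ deep}}\min\{Ja_v,1\}\le kL+J2^{-n}.
$$

By Lemma A.2, $\pi_z(v)\le2/|\mathcal V|\le2/J$. Therefore

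$$
\sum_{v\text{ deep}}\min\{a_v,\pi_z(v)\}\le\frac{4kL}J+2^{2-n}=\frac1{1000}+2^{2-n}.
$$

Let $\mu$ be the law of the output. For any finite partition of $\mathcal X$, the quantity $1-\mathrm{TV}(\mu,\pi_z)$ is at most the sum over cells of the smaller of their two probabilities. Use one cell for the levels that are not deep, one for the deep misses, and one for the hits on each deep scaffold. Lemma A.2 bounds the first two cells, and we obtain

$$
1-\mathrm{TV}(\mu,\pi_z)\le\frac{1+e^{-n}}{128}+e^{-n}+\frac1{1000}+2^{2-n}<0.01.\qquad∎
$$

### C.3 Samplers with unlimited memory

*Proof of Proposition 4.1.* Let $z$ be uniform, and treat the output as a final query. Let $R_z^{(q)}$ agree with $R_z$ on levels up to $q$, and equal the floor value on higher levels. It depends only on layers $0,\dots,q$. By Theorem A.1, a sum of $3p$ independent uniform signs with coefficients in $[-1,1]$ reaches $p$ with probability at most $e^{-n/24}$.

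Suppose first that the sampler is sign-symmetric, and run it on $R_z^{(1)}$. Let $\xi$ be uniform on the input slots and equal to 1 on the output slots. Let $z^\xi$ be obtained by multiplying column $j$ of layer 0 by $\xi_j$. Then $z^\xi$ is uniform, and $R^{(1)}_{z^\xi}(v,y)=R_z^{(1)}(v,\xi y)$. The queries on $R^{(1)}_{z^\xi}$ are thus distributed as $(v_t,\xi y_t)$, where $(v_t,y_t)$ are the queries on $R_z^{(1)}$ and are independent of $\xi$. Layers 1 and above are unchanged, so each query hits a level above 1 with probability at most $e^{-n/24}$. Until such a hit occurs, the runs on the modified and true rewards coincide.

Suppose next that the sampler uses at most $L/200$ batches, and count the output as one more batch. Answer batch $q$ with $R_z^{(q)}$. The queries of batch $q$ are then independent of layers $q$ and above, so each hits a level above $q$ with probability at most $e^{-n/24}$. Until such a hit occurs, this run coincides with the true one. Note that $L/200+1\le L/128$.

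In both cases, the true output hits a deep scaffold with probability at most $(2^{n/200}+1)e^{-n/24}\le2^{-n/20}$, on average over $z$. By Markov's inequality, this probability is at most $2^{-n/40}$ for all but a fraction $2^{-n/40}$ of the vectors $z$. By Lemma A.2, the same event has probability at least $1-1/128-2e^{-n}$ under $\pi_z$. The difference exceeds $0.99$. ∎
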